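# Exact Fault Rejection with Partially Delayed Outputs: Solvability, Optimal Accuracy and Robustness Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stabilizable linear time-invariant plants with a bounded matched fault and a time-varying parametric uncertainty of relative size $\bar\delta$. Some outputs are measured in real time and the others with a known continuous delay of at most $h$, all without noise. We determine when some causal controller can drive the state to zero for small $\bar\delta$. Strong detectability is necessary. Given that, the answer depends on one integer $\ell$, computed from the plant and its real-time sensors.

If $\ell\le1$, a predictor-based sliding mode law with a shrinking boundary layer gives global exponential stabilization for $\bar\delta\le c/\kappa(h)$. Here $\kappa(h)$ measures the growth of the zero dynamics of the real-time channel. This order is optimal for long delays when those dynamics are not asymptotically stable and the uncertainty can act in all their directions. If $2\le\ell<\infty$, arbitrarily small uncertainty defeats every controller, and the best ultimate bound has order exactly $\bar\delta^{1/(\ell-1)}$ as $\bar\delta\to0$. If $\ell=\infty$, exact rejection fails even without uncertainty. In particular, under unstructured uncertainty, a square real-time channel with a vector relative degree permits exact rejection only if all its relative degrees are at most two.

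## 1 Introduction

Many plants combine fast and slow instruments. A valve position may be available at once, while a composition arrives much later. Predictors compensate such delays when the model and its inputs are known [2, 3], including time-varying delays in output feedback [4]. An unknown actuator fault cannot be predicted, however, and sliding mode control through a delay generally yields only an ultimate bound [5].

Without delays, the treatment of unknown inputs rests on strong detectability and on the geometry of invariant subspaces [6, 7]. Higher-order sliding modes [8] remove restrictions on the relative degree. They give exact output-feedback stabilization of controllable, strongly observable plants with matched disturbances [9]. Accuracy estimates for particular controllers are known under perturbations that change the relative degree [10] and under unmatched disturbances [11]. Such estimates leave open whether a different controller could remove the error.

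Pinto, Oliveira and Hsu [1] brought faults, delays and parametric uncertainty together. In their plant, the actuated states are measured in real time and all remaining states are measured with a delay. They combine a predictor with a super-twisting observer and propose a sufficient bound on the uncertainty. Their work raises three questions. Which measurements have to be fast? How much uncertainty can be tolerated for a given delay? What accuracy is possible when the fast measurements do not suffice?

This paper treats these questions for an arbitrary linear plant and an arbitrary division of its sensors, over all causal controllers. The main result, Theorem 4, has three parts.

- Exact rejection with a positive uncertainty margin is possible if and only if the plant is strongly detectable and an index $\ell$ is at most one. The index does not depend on the delayed sensors.
- For a strongly detectable plant with $2\le\ell<\infty$ and faults bounded by $\alpha$, the optimal ultimate bound has order $\alpha\bar\delta^{1/(\ell-1)}$ for small $\bar\delta$.
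- In the solvable case, suppose that the uncertainty can act in all directions of the zero dynamics of the real-time channel. Then the decay of the margin with the delay is determined by those zero dynamics, rather than by the poles of the plant.

One consequence is a barrier at relative degree two. Beyond it, exact rejection does not survive arbitrarily small unstructured time-varying uncertainty. This holds even if the whole state is also measured with an arbitrarily short positive delay.

The design uses known ingredients: auxiliary outputs that restore the observer matching condition [12], integral differentiators [13], adaptive differentiation windows [14], and state-dependent boundary layers [15]. Comparing indistinguishable trajectories is also a standard route to lower bounds [16, 17]. To our knowledge, the index, the solvability criterion and the matching bounds are new.

## 2 Problem Statement

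Consider

$$
\dot x=Ax+B[u+d(t)]+D\delta(x,t),\qquad y_0(t)=C_0x(t),\qquad y_1(t)=C_1x(t-\tau(t)), \tag{1}
$$

where $x\in\mathbb R^n$, $u,d\in\mathbb R^m$, and all matrices are known. Norms are Euclidean. We assume the following.

- **(A.1)** The fault is measurable and $\|d(t)\|\le\alpha$, with $\alpha>0$ known.
- **(A.2)** The uncertainty is a Carathéodory function with $\|\delta(x,t)\|\le\bar\delta\|x\|$, with $\bar\delta\ge0$ known.
- **(A.3)** The delay is known and continuous, and $0\le\tau(t)\le h$, with $h>0$.
- **(A.4)** The pair $(A,B)$ is stabilizable and $B$ has full column rank.

No bound on $\dot\tau$ or $\dot d$ is imposed. Any measurable signal with $\|\delta(t)\|\le\bar\delta\|x(t)\|$ can be written as $\Delta(t)x(t)$ with $\|\Delta(t)\|\le\bar\delta$. We therefore treat $\delta$ as a signal when convenient.

### 2.1 Controllers and Objective

A *trajectory* up to time $t_1$ is a solution $(x,u,d,\delta)$ of (1) on $[-h-1,t_1]$ that satisfies the bounds above. Its input $u$ is locally integrable and vanishes at negative times. Its *record* consists of $y_0$ on $[-h-1,t_1]$ and $(y_1,u)$ on $[0,t_1]$.

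A *controller* is a rule that declares certain finite records acceptable, such that restrictions of acceptable records are acceptable. It may depend on all known data, including $\tau$. A trajectory is *closed-loop* if all its finite records are acceptable. We require only well-posedness:

- every trajectory up to time $0$ is closed-loop;
- every finite closed-loop trajectory has a closed-loop continuation for all time, for any prescribed admissible continuation of $d$ and of $\delta=\Delta(t)x$.

This class includes nonlinear, time-varying, infinite-dimensional and discontinuous laws.

A controller achieves *exact rejection* if $x(t)\to0$ for every admissible delay and every closed-loop trajectory. Define the optimal ultimate bound and the margin by

$$
\mathcal E(\bar\delta,h)=\inf_{\text{controllers}}\ \sup_{\tau,\ \text{trajectories}}\ \limsup_{t\to\infty}\|x(t)\|,
$$

$$
\delta^*(h)=\sup\{\bar\delta\ge0:\ \text{exact rejection is possible}\}.
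$$

### 2.2 Structural Quantities

Let $\mathcal B=\operatorname{im}B$ and $\mathcal G=\operatorname{im}B+\operatorname{im}D$. With $A^{-1}$ denoting the preimage, define

$$
\begin{aligned}
\mathcal U_0&=\ker C_0, & \mathcal U_{i+1}&=\mathcal U_i\cap A^{-1}(\mathcal U_i+\mathcal G),\\
\mathcal V_0&=\mathcal U_n, & \mathcal V_{i+1}&=\mathcal V_i\cap A^{-1}(\mathcal V_i+\mathcal B).
\end{aligned} \tag{2}
$$

These are two successive runs of the controlled invariant subspace algorithm [7]. Each is stationary after at most $n$ steps. In particular, $A\mathcal V_0\subset\mathcal V_0+\mathcal G$. The *index* of the plant is

$$
\ell=\min\{i\ge0:\ \mathcal V_i\cap\mathcal B=\{0\}\}, \tag{3}
$$

with $\ell=\infty$ if no such $i$ exists.

Put $\mathcal V_*=\mathcal V_n$. Every subspace $\mathcal W\subset\ker C_0$ with $A\mathcal W\subset\mathcal W+\mathcal B$ lies in all the spaces (2), by induction. Hence $\mathcal V_*$ is the largest such subspace. The condition $\ell<\infty$ means that $\mathcal V_*\cap\mathcal B=\{0\}$, which is left invertibility of $(A,B,C_0)$.

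If $\ell<\infty$, there is a unique linear map $Z:\mathcal V_*\to\mathcal V_*$ with $Av-Zv\in\mathcal B$ for all $v\in\mathcal V_*$. It is the zero dynamics of the real-time channel. Set

$$
\kappa(h)=1+\int_0^h\|e^{Zt}\|\,dt, \tag{4}
$$

with $\kappa(h)=1$ when $\mathcal V_*=\{0\}$.

Finally, *strong detectability* from all the sensors means

$$
\operatorname{rank}\begin{bmatrix}\mu I-A&-B\\ C_0&0\\ C_1&0\end{bmatrix}=n+m
\qquad\text{whenever }\operatorname{Re}\mu\ge0. \tag{SD}
$$

Below, $c,c_1,c_2,\dots$ are positive constants that depend only on the plant matrices and on fixed design choices made from them. They do not depend on $h$, $\tau$, $\alpha$ or $\bar\delta$. The value of $c$ may change from line to line.

## 3 Predictor and Unknown-Input Observer

Throughout Sections 3 and 4, assume (SD) and $\ell<\infty$. We first build an auxiliary real-time output, then use it to eliminate the fault, and finally compensate the delay.

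### 3.1 Auxiliary Real-Time Output

Choose a matrix $H$ with $\ker H=\mathcal V_\ell$. By (3), $HB$ has full column rank.

**Lemma 1.** *There are finitely many constant matrices $N_k$, $M_k$ such that every trajectory satisfies, in the sense of distributions,*

$$
Hx=\sum_kN_k\,y_0^{(k)}+\sum_{k=0}^{\ell-1}M_k\,\delta^{(k)}. \tag{5}
$$

*Proof.* Say that a subspace $\mathcal W$ has *level $i$* if, whenever $Q\mathcal W=0$, the signal $Qx$ is a fixed linear combination of derivatives of $y_0$ and of $\delta,\dots,\delta^{(i-1)}$. At level zero, $\delta$ does not occur. Clearly $\mathcal U_0$ has level zero.

Let $\mathcal W$ have level $i$, let $\mathcal S$ be $\mathcal G$ or $\mathcal B$, and choose $Q$ with $\ker Q=\mathcal W+\mathcal S$. Since $QB=0$,

$$
QAx=\tfrac{d}{dt}(Qx)-QD\delta,\qquad
\mathcal W\cap A^{-1}(\mathcal W+\mathcal S)=\mathcal W\cap\ker QA .
$$

Every row annihilating this intersection is a combination of rows annihilating $\mathcal W$ and rows of $QA$. If $\mathcal S=\mathcal G$, then $QD=0$, so level zero is preserved. If $\mathcal S=\mathcal B$, the level rises by at most one. Thus $\mathcal V_0$ has level zero and $\mathcal V_\ell$ has level $\ell$. ∎

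Fix a smooth function $\varphi\ge0$ with compact support in $(0,1)$ and unit integral. Put $\varphi_T(\theta)=T^{-1}\varphi(\theta/T)$. For a continuous window $T(t)\in(0,1]$, to be chosen later, define

$$
\eta(t)=\sum_kN_k\int_0^{T(t)}\varphi_{T(t)}^{(k)}(\theta)\,y_0(t-\theta)\,d\theta,
\qquad \tilde\eta=\eta-Hx. \tag{6}
$$

For each fixed $t$, test (5) against $\varphi_{T(t)}(t-\cdot)$. With $j=\max\{\ell-1,0\}$, this gives

$$
\|\tilde\eta(t)\|\le c\,T(t)\operatorname*{ess\,sup}_{[t-1,t]}\|\dot x\|
+c\,\bar\delta\,T(t)^{-j}\max_{[t-1,t]}\|x\|. \tag{7}
$$

When $\ell\le1$, shortening the window does not amplify the uncertainty.

### 3.2 Elimination of the Fault

Let $L=B(HB)^\dagger$ and $\Pi=I-LH$, so that $\Pi B=0$. For a gain $L_0$, set

$$
A_1=\Pi A-L_0H,\qquad G=A_1L+L_0 .
$$

The variable $z=\Pi x$ satisfies

$$
x=z+LHx,\qquad \dot z=A_1z+GHx+\Pi D\delta. \tag{8}
$$

**Lemma 2.** *There are gains $L_0$, $L_1$, independent of $h$, such that $A_1-L_1C_1$ is Hurwitz and*

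$$
\max_{0\le t\le h}\|e^{A_1t}\|+\int_0^h\|e^{A_1t}\|\,dt\le c\,\kappa(h). \tag{9}
$$

*Proof.* Let $\mathcal N$ be the unobservable subspace of $(\Pi A,H)$. For $v\in\mathcal V_*$ we have $Hv=0$ and $\Pi Av=\Pi Zv=Zv$. Hence $\mathcal V_*\subset\mathcal N$. Conversely, $\mathcal N\subset\ker H\subset\ker C_0$, and $A=\Pi A+LHA$ gives $A\mathcal N\subset\mathcal N+\mathcal B$. Thus $\mathcal N=\mathcal V_*$.

By the observability decomposition, $L_0$ can be chosen so that, in a basis adapted to $\mathcal V_*$,

$$
A_1=\begin{bmatrix}Z&R\\0&A_o\end{bmatrix},\qquad A_o\text{ Hurwitz}.
$$

The off-diagonal block of $e^{A_1t}$ is the convolution of $e^{Zt}$ with the integrable function $Re^{A_ot}$. This proves the integral bound in (9). The pointwise bound follows from $e^{A_1t}=I+A_1\int_0^te^{A_1\theta}d\theta$.

Suppose $A_1v=\mu v$, with $v\ne0$ and $\operatorname{Re}\mu\ge0$. Then $v$ lies in the complexification of $\mathcal V_*$. Hence $C_0v=0$ and $(\mu I-A)v=Bg$ for some $g$. By (SD), $C_1v\ne0$. So $(A_1,C_1)$ is detectable, and $L_1$ exists. ∎

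### 3.3 Combined Observer and Predictor

For each $\theta\ge0$, continuity of $\tau$ gives a time $t'\in[\theta,\theta+h]$ with $t'-\tau(t')=\theta$. Therefore $\bar y(\theta):=C_1x(\theta)$ is known by time $\theta+h$.

With $\theta_t=\max\{t-h,0\}$, define

$$
\begin{aligned}
\frac{d\zeta}{d\theta}&=A_1\zeta+G\eta+L_1\big[\bar y-C_1(\zeta+L\eta)\big],\qquad \zeta(0)=0,\\
\hat x(t)&=L\eta(t)+e^{A_1(t-\theta_t)}\zeta(\theta_t)+\int_{\theta_t}^te^{A_1(t-\theta)}G\eta(\theta)\,d\theta .
\end{aligned} \tag{10}
$$

The estimate $\hat x(t)$ uses only data available at time $t$. By (8), the errors $\tilde z=z-\zeta$ and $\tilde x=x-\hat x$ satisfy

$$
\begin{aligned}
\dot{\tilde z}&=(A_1-L_1C_1)\tilde z+(L_1C_1L-G)\tilde\eta+\Pi D\delta,\\
\tilde x(t)&=-L\tilde\eta(t)+e^{A_1(t-\theta_t)}\tilde z(\theta_t)
+\int_{\theta_t}^te^{A_1(t-\theta)}(\Pi D\delta-G\tilde\eta)\,d\theta .
\end{aligned} \tag{11}
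$$

## 4 Sliding Mode Control

### 4.1 Control Law

By (A.4), choose $K$ and $P>0$ with $P(A+BK)+(A+BK)^TP=-I$. Set $S=(B^TPB)^{-1}B^TP$, so that $SB=I$. For $v\in\ker S$ we have $v^TPB=0$, and hence

$$
2v^TP(I-BS)Av=-\|v\|^2 .
$$

The sliding dynamics, given by $(I-BS)A$ restricted to $\ker S$, are therefore Hurwitz.

Write $s=Sx$ and $\hat s=S\hat x$. The control law is

$$
u=-SA\hat x-\hat s-2\alpha\,\frac{\hat s}{\max\{\|\hat s\|,\ \alpha T(t)\}}. \tag{12}
$$

Thus $T$ sets both the differentiation window and the boundary layer. For exact rejection, we generate it by

$$
T=\varepsilon\,\frac{\nu}{\alpha+\nu},\qquad \dot\nu=-\nu+\|\hat x\|,\qquad \nu(0)>0. \tag{13}
$$

### 4.2 Stability Analysis

Fix $\sigma_0\in(0,\tfrac12]$ strictly below the decay rates of $A_1-L_1C_1$ and of the sliding dynamics. Put

$$
\sigma=\frac{\sigma_0}{1+h},\qquad \xi_0=\max_{[-1,0]}\|x\| .
$$

**Theorem 1.** *Assume (A.1)–(A.4), (SD) and $\ell<\infty$. There is $c_1\ge1$ such that the following hold for the controller (6), (10), (12), with $\varepsilon=1/(8c_1\kappa(h))$.*

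*(a) Suppose that $\ell\le1$ and $\bar\delta\le\varepsilon$, or that $\bar\delta=0$. With the window (13), solutions exist for all $t\ge0$ and*

$$
\|x(t)\|+\|\tilde x(t)\|\le\big(4c_1\kappa(h)\xi_0+\tfrac12\nu(0)\big)e^{-\sigma t}. \tag{14}
$$

*(b) Suppose that $\ell\ge2$ and $0<\bar\delta\le\varepsilon^\ell$. With the constant window $T=(\bar\delta/\varepsilon)^{1/(\ell-1)}$, solutions exist for all $t\ge0$ and*

$$
\|x(t)\|+\|\tilde x(t)\|\le2c_1\kappa(h)\Big(\xi_0e^{-\sigma t}+\alpha(\bar\delta/\varepsilon)^{1/(\ell-1)}\Big). \tag{15}
$$

*Proof.* In both cases,

$$
T(t)\le\varepsilon\le1,\qquad \bar\delta\le\bar\delta\,T(t)^{-j}\le\varepsilon . \tag{16}
$$

On the interval of existence of a solution, write

$$
[f]_t=\operatorname*{ess\,sup}_{0\le\theta\le t}e^{\sigma\theta}\|f(\theta)\|,\qquad W_t=[x]_t+[\tilde x]_t .
$$

*Step 1: the estimation error.* The first equation of (11) gives

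$$
[\tilde z]_t\le c\big(\xi_0+[\tilde\eta]_t+[\delta]_t\big).
$$

The second equation, together with (9) and $e^{\sigma h}\le e$, then gives

$$
[\tilde x]_t\le c\,\kappa(h)\big(\xi_0+[\tilde\eta]_t+[\delta]_t\big). \tag{17}
$$

*Step 2: the state.* From (1) and (12),

$$
\dot s=-s+S(A+I)\tilde x+SD\delta+d-\frac{2\alpha\hat s}{\max\{\|\hat s\|,\alpha T\}} .
$$

Suppose that $\|s\|>3\|S\tilde x\|+2\alpha T$. Then

$$
\alpha T\le\|\hat s\|\le\tfrac43\|s\|,\qquad
s^T\hat s\ge\tfrac23\|s\|^2\ge\tfrac12\|s\|\,\|\hat s\| .
$$

The last term of $\dot s$ therefore dominates the fault. Almost everywhere in this region,

$$
\tfrac{d}{dt}\|s\|\le-\|s\|+c(\|\tilde x\|+\|\delta\|).
$$

Integrate from the last time at which $\|s\|\le3\|S\tilde x\|+2\alpha T$, or from zero if there is no such time. Since $\sigma\le\frac12$,

$$
[s]_t\le c\big(\xi_0+[\tilde x]_t+[\delta]_t+\alpha[T]_t\big).
$$

The component $x_s=x-Bs\in\ker S$ satisfies

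$$
\dot x_s=(I-BS)(Ax_s+ABs+D\delta).
$$

The sliding dynamics are Hurwitz, so

$$
[x]_t\le c\big(\xi_0+[\tilde x]_t+[\delta]_t+\alpha[T]_t\big). \tag{18}
$$

*Step 3: closing the loop.* At positive times, $\|\dot x\|\le c(\|x\|+\|\tilde x\|+\alpha)$. At negative times, $\|\dot x\|\le c(\|x\|+\alpha)$. Hence (7) and (16) give

$$
[\tilde\eta]_t+[\delta]_t\le c\big(\xi_0+\varepsilon W_t+\alpha[T]_t\big).
$$

Combining this with (17) and (18), we obtain

$$
W_t\le c_1\kappa(h)\big(\xi_0+\varepsilon W_t+\alpha[T]_t\big).
$$

This defines $c_1\ge1$, which is independent of $\varepsilon$. For the stated choice of $\varepsilon$,

$$
W_t\le2c_1\kappa(h)\big(\xi_0+\alpha[T]_t\big). \tag{19}
$$

In case (b), $[T]_t=Te^{\sigma t}$, so (15) follows. In case (a), (13) gives $\alpha[T]_t\le\varepsilon[\nu]_t$ and $[\nu]_t\le\nu(0)+2W_t$. Therefore

$$
W_t\le2c_1\kappa(h)\xi_0+\tfrac14\nu(0)+\tfrac12W_t ,
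$$

which proves (14).

*Step 4: existence.* While $T>0$, the closed loop is a retarded functional differential equation of Carathéodory type, so local solutions exist. In case (a), $\nu(t)\ge\nu(0)e^{-t}$. In both cases $T$ is thus bounded away from zero on bounded intervals. The estimates above exclude finite escape, so every solution continues for all time. ∎

The controller uses only measured signals, and $\|u\|\le2\alpha+c\|\hat x\|$. In case (a), it also supplies an estimate of the fault.

**Corollary 1.** *In Theorem 1(a), let $\vartheta(t)=e^{-\sigma t/2}$ and define*

$$
\hat d(t)=-\frac1{\vartheta(t)}\int_{t-\vartheta(t)}^tu(\theta)\,d\theta,\qquad t\ge1 .
$$

*If $d$ is uniformly continuous, then $\hat d(t)-d(t)\to0$. If $d$ is Lipschitz, the convergence is exponential.*

*Proof.* Average $u+d=\dot s-SAx-SD\delta$ over $[t-\vartheta(t),t]$. By (14), the result is $O(e^{-\sigma t/2})$. The average of $d$ differs from $d(t)$ by at most the modulus of continuity of $d$ at $\vartheta(t)$. ∎

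## 5 Fundamental Limitations

We now show that the restrictions in Theorem 1 come from the problem itself. All lower bounds use the constant delay $\tau\equiv h$. They rest on one fact: a trajectory with the same record as a closed-loop trajectory is also closed-loop.

### 5.1 Faults Hidden from the Real-Time Sensors

A fault can start a motion of size proportional to $t$ that is concealed by an uncertainty of size $O(t^\ell)$. For $\ell\ge2$, every positive $\bar\delta$ permits this for a short time.

**Theorem 2.** *Assume (A.1)–(A.4).*

*(a) If $\ell=\infty$, then $\mathcal E(\bar\delta,h)\ge c\,\alpha\min\{1,h\}$ for all $\bar\delta\ge0$.*

*(b) If $2\le\ell<\infty$ and $\bar\delta>0$, then*

$$
\mathcal E(\bar\delta,h)\ge c\,\alpha\min\{1,\ h,\ \bar\delta^{1/(\ell-1)}\}.
$$

*This bound holds even for one fixed periodic uncertainty $\delta=\Delta(t)x$ that is known to the controller.*

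*(c) If (SD) fails, then $\mathcal E(\bar\delta,h)\ge c\,\alpha$ for all $\bar\delta\ge0$.*

*Proof. Step 1: repeating a hidden motion.* Suppose that on an interval $[0,\vartheta]$, with $0<\vartheta\le h$, there are functions $e,g,\Delta$ satisfying

$$
\dot e=(A+D\Delta)e+Bg,\quad e(0)=0,\quad C_0e\equiv0,\quad \|g\|\le\alpha,\quad\|\Delta\|\le\bar\delta. \tag{20}
$$

Extend $\Delta$ periodically and let $\delta=\Delta(t)x$. Given a closed-loop trajectory up to $i\vartheta$, continue it to $(i+1)\vartheta$ with $d=0$, and call its state $x$.

On the new interval, $x(t)\pm e(t-i\vartheta)$ solve the same plant equation with the same input and with faults $\pm g(t-i\vartheta)$. The output $y_0$ is unchanged. So is $y_1$, because $t-h\le i\vartheta$. Both trajectories are therefore closed-loop, and one has norm at least $\|e(\vartheta)\|$ at time $(i+1)\vartheta$. Keep that one and repeat. This gives

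$$
\mathcal E(\bar\delta,h)\ge\|e(\vartheta)\|. \tag{21}
$$

*Step 2: proof of (b).* By (3), there is $b=Bg_0\in\mathcal V_{\ell-1}$ with $\|g_0\|=1$. Take a basis of $\mathcal V_0$ adapted to the flag $\mathcal V_{\ell-1}\subset\dots\subset\mathcal V_0$. For each basis vector $v$, let $i\le\ell-1$ be the largest index with $v\in\mathcal V_i$. Define linear maps $F,F'$ as follows.

- If $i\ge1$, set $F'v=0$ and choose $Fv$ so that $Av+BFv\in\mathcal V_{i-1}$.
- If $i=0$, choose $Fv$ and $F'v$ so that $Av+BFv+DF'v\in\mathcal V_0$.

These choices are possible by (2). The map $A_F=A+BF+DF'$ leaves $\mathcal V_0$ invariant, and $F'\mathcal V_1=0$. Moreover, $A_F^kb\in\mathcal V_{\ell-1-k}\subset\mathcal V_1$ for $0\le k\le\ell-2$. Hence

$$
F'A_F^kb=0,\qquad 0\le k\le\ell-2 .
$$

Set

$$
e(t)=\frac\alpha2\int_0^te^{A_F\theta}b\,d\theta\in\mathcal V_0\subset\ker C_0,
\qquad g=Fe+\frac\alpha2g_0 .
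$$

By Taylor expansion, there are constants $\vartheta_0,c_2>0$, depending only on the plant, such that for $0<t\le\vartheta_0$,

$$
\|g(t)\|\le\alpha,\qquad \|e(t)\|\ge\tfrac14\alpha t\|b\|,\qquad
\|F'e(t)\|\le c_2t^{\ell-1}\|e(t)\| .
$$

Thus (20) holds with

$$
\Delta=\frac{F'e\,e^T}{\|e\|^2},\qquad
\vartheta=\min\{\vartheta_0,\ h,\ (\bar\delta/c_2)^{1/(\ell-1)}\}.
$$

Now (21) proves the bound. The function $\Delta$ does not depend on the controller.

*Step 3: proof of (a).* Choose $b=Bg_0\in\mathcal V_*$ with $\|g_0\|=1$, and choose $F$ with $(A+BF)\mathcal V_*\subset\mathcal V_*$. The same construction applies with $F'=0$, $\Delta=0$ and $\vartheta=\min\{\vartheta_0,h\}$.

*Step 4: proof of (c).* There are $\mu$ with $\operatorname{Re}\mu\ge0$ and complex vectors $(v,g)\ne0$ such that

$$
(\mu I-A)v=Bg,\qquad C_0v=0,\qquad C_1v=0 .
$$

Since $B$ is injective, $v\ne0$. After a change of phase, $\operatorname{Re}v\neq0$. Let $\beta=\alpha/(2+2\|g\|)$. For any $t_*$, the motion

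$$
e_{t_*}(t)=\beta\operatorname{Re}\big(e^{\mu(t-t_*)}v\big)
$$

is produced by the fault $\beta\operatorname{Re}(e^{\mu(t-t_*)}g)$ and is invisible to both outputs. We take $\delta=0$ throughout.

Suppose first that $\operatorname{Re}\mu=0$. Take a closed-loop trajectory $x$ with $d=0$. Then $x+e_0$ is also closed-loop. Since $e_0$ is periodic or constant, one of the two has ultimate norm at least $\beta\|\operatorname{Re}v\|/2$.

Suppose now that $\operatorname{Re}\mu>0$. Let $t_i=i\vartheta$, with $\vartheta$ so large that $q=e^{-\vartheta\operatorname{Re}\mu}$ satisfies $q\le\|\operatorname{Re}v\|/(4\|v\|)$. At stage $i\ge1$, continue the current trajectory to $t_i$ with zero fault. Then add $\pm e_{t_i}$ on all of $[-h-1,t_i]$. Choose the sign so that the norm at $t_i$ is at least $\beta\|\operatorname{Re}v\|$.

No stage changes the record already produced. At every time, the accumulated fault is at most $\beta\|g\|/(1-q)\le\alpha$. The modifications are summable on bounded intervals, so they converge to a closed-loop trajectory. Later stages change its value at $t_i$ by at most

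$$
\beta\|v\|\,\frac q{1-q}\le\tfrac12\beta\|\operatorname{Re}v\| .
$$

Hence $\|x(t_i)\|\ge\beta\|\operatorname{Re}v\|/2$ for every $i\ge1$. ∎

A positive bound on $\|\dot d\|$, as used in super-twisting designs, does not restore exact rejection in (a) or (b). To see this, use $\dot e=A_Fe+\beta tb$ with a small $\beta>0$. Then $\|e\|$ has order $\beta t^2$, and in (b) we have $F'e=O(\beta t^{\ell+1})$, so the ratio has the same order as before. The fault $Fe+\beta tg_0$ starts from zero and has Lipschitz constant $O(\beta)$. After each choice in Step 1, insert an interval on which the fault returns linearly to zero.

### 5.2 Trade-off between Delay and Uncertainty

**Theorem 3.** *Assume (A.1)–(A.4), $\ell<\infty$ and $\mathcal V_*\subset\mathcal G$. Suppose that $Z$ has an eigenvalue with nonnegative real part. There is a constant $c_*$, depending only on the plant matrices, such that*

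$$
h\ge3,\quad \bar\delta\ge c_*/\kappa(h)\qquad\Longrightarrow\qquad\mathcal E(\bar\delta,h)>0 .
$$

*Proof. Step 1: a cone of hidden motions.* Choose linear maps $F,J_1,J_2$ on $\mathcal V_*$ with

$$
Z=A+BF,\qquad BJ_1+DJ_2=I\qquad\text{on }\mathcal V_* .
$$

Here $J_2\ne0$, because $\mathcal V_*\cap\mathcal B=\{0\}$. Any solution of $\dot e=Ze+f$ in $\mathcal V_*$ is invisible to $y_0$ and satisfies

$$
\dot e=Ae+B(Fe+J_1f)+DJ_2f. \tag{22}
$$

Let $\lambda\ge0$ be the largest real part of an eigenvalue of $Z$. Among eigenvalues with this real part, choose $\mu=\lambda+\mathrm i\omega$ with a Jordan block of the largest size, say $k$. Let $v,Nv,\dots,N^{k-1}v$ be a corresponding chain, where $N=Z-\mu I$ and $\|v\|=1$. Take $v$ real if $\omega=0$. Define the nondecreasing function

$$
\psi(t)=e^{\lambda t}\sum_{p=0}^{k-1}\frac{t^p}{p!},\qquad t\ge0 .
$$

Then $\|e^{Zt}\|\le c\,\psi(t)$.

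For a scalar signal $\rho\ge0$, the response from rest to $f(t)=\rho(t)\operatorname{Re}(e^{\mathrm i\omega t}v)$ is

$$
e(t)=\operatorname{Re}\Big(e^{\mathrm i\omega t}\sum_{p<k}a_p(t)N^pv\Big),\qquad
a_p(t)=\int^te^{\lambda(t-\theta)}\frac{(t-\theta)^p}{p!}\rho(\theta)\,d\theta\ge0 .
$$

The chain vectors are linearly independent, together with their conjugates when $\omega\ne0$. Consequently,

$$
c_3(\psi*\rho)(t)\le\|e(t)\|\le c_4(\psi*\rho)(t). \tag{23}
$$

*Step 2: parameters.* Put $\gamma=\bar\delta/\|J_2\|$. Take $\vartheta=1$ if $\lambda>0$, and $\vartheta=h/3$ if $\lambda=0$. For $h\ge3$, both choices give

$$
\vartheta\le h/3,\qquad \kappa(h)\le c\,\vartheta\,\psi(h-2\vartheta).
$$

Let $c_5=2/(1+c_4/c_3)\le1$. We can then fix $c_*$ so that $\bar\delta\ge c_*/\kappa(h)$ implies

$$
c_3c_5\,\gamma\,\vartheta\,\psi(h-2\vartheta)\ge4. \tag{24}
$$

Finally, choose $\beta>0$ with

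$$
\big(\|F\|c_4\vartheta\psi(h)+\|J_1\|\big)\gamma\beta\le\alpha/2. \tag{25}
$$

Set $t_i=i(h-\vartheta)$ and $I_i=[t_i,t_i+\vartheta]$. Thus $I_{i+1}$ ends at $t_i+h$.

*Step 3: branching.* Suppose a closed-loop trajectory has been constructed up to $t_i+\vartheta$, with $\delta=0$ on $I_i$. Continue it to $t_i+h$ with $d=0$ and $\delta=0$. Call its state $x$, and put

$$
\Lambda_i=\int_{I_i}\min\{\|x\|,\beta\}\,dt .
$$

Starting from $e^\pm(t_i)=0$, solve the Lipschitz equations

$$
\dot e^\pm=Ze^\pm+f^\pm,\qquad f^\pm=\rho^\pm\operatorname{Re}(e^{\mathrm i\omega t}v),\qquad
\rho^\pm=\gamma\min\{\|x\pm e^\pm\|,\beta\}\,\mathbf 1_{I_i}.
$$

Let $x^\pm=x\pm e^\pm$. By (22), these states solve the plant equation with the same input. Their uncertainties on $[t_i,t_i+h]$ are $\pm J_2f^\pm$. These have norm at most $\bar\delta\|x^\pm\|$ and vanish on $I_{i+1}$.

By (23) and (25), the added fault has norm at most $\alpha/2$. Each time belongs to at most two intervals $[t_i,t_i+h]$, so the total fault remains admissible. Neither output changes up to $t_i+h$. Hence both branches are closed-loop.

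*Step 4: growth.* Apply (23) to $\rho^+$, to $\rho^-$ and to their sum. This gives

$$
\|e^+\|+\|e^-\|\le\frac{c_4}{c_3}\|e^++e^-\|\le\frac{c_4}{c_3}\big(\|x^+\|+\|x^-\|\big).
$$

Since $2\|x\|\le\|x^+\|+\|x^-\|+\|e^+\|+\|e^-\|$, it follows that $\|x^+\|+\|x^-\|\ge c_5\|x\|$. Thus

$$
\rho^++\rho^-\ge c_5\gamma\min\{\|x\|,\beta\}\qquad\text{on }I_i .
$$

For $t\in I_{i+1}$ and $\theta\in I_i$ we have $t-\theta\ge h-2\vartheta$. By (23) and (24),

$$
\|x^+(t)\|+\|x^-(t)\|\ge\|e^+(t)+e^-(t)\|\ge4\Lambda_i/\vartheta,\qquad t\in I_{i+1}.
$$

One of the two branches therefore satisfies

$$
\Lambda_{i+1}\ge\min\{2\Lambda_i,\ \vartheta\beta/2\}.
$$

Keep that branch and repeat. Start with $x(0)\ne0$, and with $d=0$ and $\delta=0$ up to time $\vartheta$. Then $\Lambda_0>0$, so $\Lambda_i\ge\vartheta\beta/2$ for all large $i$.

*Step 5: the final trajectory.* Each bounded interval is modified only finitely often, so the construction defines a closed-loop trajectory $x^\infty$. On $I_i$ it equals the branch chosen at stage $i$. By the definition of $\rho^\pm$ and by (23), the state $x$ used at that stage satisfies

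$$
\max_{I_i}\|x\|\le\big(1+c_4\gamma\vartheta\psi(\vartheta)\big)\max_{I_i}\|x^\infty\| .
$$

The left side is at least $\beta/2$ for large $i$. This gives a positive lower bound on $\limsup\|x^\infty(t)\|$ that does not depend on the controller. ∎

### 5.3 Complete Classification

We write $f\asymp g$ when $f/g$ lies between two positive constants.

**Theorem 4.** *Assume (A.1)–(A.4).*

*(i) For $\bar\delta=0$, exact rejection is possible if and only if (SD) holds and $\ell<\infty$.*

*(ii) Exact rejection is possible for some $\bar\delta>0$ if and only if (SD) holds and $\ell\le1$. In that case it is achieved with the global exponential estimate (14) whenever $\bar\delta\le1/(8c_1\kappa(h))$.*

*(iii) If (SD) holds and $2\le\ell<\infty$, then for each fixed $h>0$,*

$$
\mathcal E(\bar\delta,h)\asymp\alpha\,\bar\delta^{1/(\ell-1)}\qquad\text{as }\bar\delta\downarrow0 .
$$

*The implied constants may depend on $h$, but not on $\alpha$.*

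*(iv) Suppose that (SD) holds and $\ell\le1$. If $\mathcal V_*=\{0\}$ or $Z$ is Hurwitz, then $\inf_{h>0}\delta^*(h)>0$. Otherwise, provided $\mathcal V_*\subset\mathcal G$,*

$$
\delta^*(h)\asymp\Big(1+\int_0^h\|e^{Zt}\|\,dt\Big)^{-1},\qquad h\ge3,
$$

*with constants independent of $h$ and $\alpha$.*

*Proof.* Parts (i) and (ii) follow from Theorem 1(a) and Theorem 2. Part (iii) follows from Theorems 1(b) and 2(b). In (iv), Theorem 1(a) gives the lower bounds, since $\kappa$ is bounded in the first case. Theorem 3 gives the upper bound. ∎

The criterion is particularly simple when the uncertainty is *unstructured*, meaning $\mathcal G=\mathbb R^n$. This includes $D=I$.

**Corollary 2.** *Assume (A.1)–(A.4), (SD) and $\mathcal G=\mathbb R^n$. Exact rejection is possible for some $\bar\delta>0$ if and only if*

$$
\operatorname{rank}\begin{bmatrix}C_0B&0\\C_0AB&C_0B\end{bmatrix}=m+\operatorname{rank}C_0B. \tag{26}
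$$

*Suppose in addition that $(A,B,C_0)$ is square with vector relative degree $(r_1,\dots,r_m)$, and let $r=\max_pr_p$. Then (26) means $r\le2$. For $r\ge3$ and fixed $h$, one has $\mathcal E(\bar\delta,h)\asymp\alpha\bar\delta^{1/(r-2)}$ as $\bar\delta\downarrow0$.*

*Proof.* Here $\mathcal V_0=\ker C_0$. Thus $\ell\le1$ means that $C_0Bg=0$ and $C_0ABg\in\operatorname{im}C_0B$ together imply $g=0$. Equivalently, the kernel of the matrix in (26) is $\{0\}\times\ker C_0B$. This is the stated rank condition.

In the square case, let $C_{0,p}$ be the rows of $C_0$. We have $C_{0,p}A^kB=0$ for $k<r_p-1$, and the rows $C_{0,p}A^{r_p-1}B$ are independent. Induction in (2) gives

$$
\mathcal V_i=\{x:\ C_{0,p}A^kx=0\ \text{ for all }p\text{ and }0\le k\le\min(i,r_p-1)\}.
$$

Hence $\ell=r-1$, and Theorem 4 applies. ∎

## 6 Examples

**The plant of [1].** There $C_0=[\,I\ \ 0\,]$, $C_1=[\,0\ \ I\,]$ and $B=[\,B_1^T\ \ 0\,]^T$, so (SD) holds and $\ell=0$. When $B_1$ is invertible, as the design in [1] requires, $\mathcal V_*=\{x_1=0\}$ and $Z=A_{22}$. The condition $\mathcal V_*\subset\mathcal G$ then says that $D_2$ has full row rank.

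The numerical example of [1] has

$$
A=\begin{bmatrix}-1&1\\-3&1\end{bmatrix},\qquad
B=\begin{bmatrix}1\\0\end{bmatrix},\qquad
D=0.4\begin{bmatrix}1&1\\1&1\end{bmatrix}.
$$

Here $Z=1$ and $\kappa(h)=e^h$, so $\delta^*(h)\asymp e^{-h}$ for $h\ge3$. The margin decays exponentially although the poles $\pm\mathrm i\sqrt2$ lie on the imaginary axis.

If $A_{22}$ is changed to zero, then $\delta^*(h)\asymp1/h$. The condition in [1, Corollary 1] involves the size of the delay only through $\|e^{A_{22}\tau}D_2\|$, which is now constant. A condition of that form therefore cannot be sufficient in general for controllers that use only the measured signals.

**A triple integrator.** Consider

$$
\dot x_1=x_2+\delta,\qquad \dot x_2=x_3,\qquad \dot x_3=u+d,\qquad y_0=x_1,\qquad y_1(t)=x(t-\tau(t)).
$$

Then $\mathcal V_0=\{x_1=0\}$, $\mathcal V_1=\{x_1=x_2=0\}$ and $\mathcal V_2=\{0\}$, so $\ell=2$. The hidden motion (20) is explicit:

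$$
e(t)=\big(0,\ \tfrac12\alpha t^2,\ \alpha t\big)^T,\qquad g=\alpha,\qquad
\Delta(t)=\big[\,0\ \ \ 0\ \ -t/2\,\big].
$$

By (21), $\mathcal E(\bar\delta,h)\ge\alpha\min\{2\bar\delta,h\}$. For fixed $h$, Theorem 1(b) attains the order $\alpha\bar\delta$.

If $\delta$ enters the second equation instead of the first, then $\mathcal V_0=\{x_1=x_2=0\}$ and $\mathcal V_1=\{0\}$. Now $\ell=1$, and the same sensors permit exact rejection with a margin bounded below independently of $h$. The same conclusion holds for $D=I$ if both $x_1$ and $x_2$ are measured in real time.

## 7 Conclusions

The two groups of sensors have different roles in exact fault rejection. Delayed sensors can supply strong detectability and so remove the minimum-phase requirement on the real-time channel. They cannot make up for an index greater than one. For strongly detectable plants, the index decides whether exact rejection survives small time-varying uncertainty. When the index is finite and rejection does not survive, it also gives the order of the unavoidable error.

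The results assume noise-free measurements and a known continuous delay, and the bounds are sharp only up to constant factors. The upper bound on the margin uses $\mathcal V_*\subset\mathcal G$. Its counterpart for more restricted uncertainty, and the effect of measurement noise, remain open.
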